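\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Conditional Rank Correlations of a Correlated Normal Pair:\\
Two Benchmarks Determine the Copula, One Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank version of the 20-60-20 rule sorts a bivariate population by one coordinate, the benchmark, and computes Kendall's $\tau$ or Spearman's $\rho$ inside quantile groups. We ask whether these numbers, taken over all groups, determine the copula. For a normal pair with correlation $0<|r|<1$ they do, among all copulas, if each coordinate serves in turn as the benchmark. With one benchmark they do not: there is a smooth non-normal density with normal margins which reproduces every conditional $\tau$, $\rho$ and covariance matrix exactly. The positive result extends to all exchangeable, totally positive copulas with an injective Markov operator. For an Archimedean copula generated by a frailty bounded away from zero, it holds if and only if the reciprocals of the support points of the frailty have infinite sum.

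\smallskip
{\noindent\small
{\bf Keywords:} 20-60-20 rule, conditional Kendall's tau, conditional Spearman's rho, Gaussian copula, frailty, total positivity, Thurstone model.\\[.4em]
{\bf MSC2020:} 62H05, 62H20, 62E10, 15B48.}
\end{abstract}

\section*{Introduction}

Sort a normal population by one of its coordinates, called the benchmark, and cut it into a lower, a middle and an upper group. Jaworski and Pitera \cite{JP16} proved that the three conditional covariance matrices coincide when each outer group holds about $19.8\%$ of the population. They also considered Kendall's $\tau$ and Spearman's $\rho$ inside the groups. For a correlated normal pair these balance at a level which depends on the correlation, and which they found numerically to lie between $21.3\%$ and $27.1\%$.

Rank coefficients ignore the margins, so every population with a Gaussian copula behaves in the same way. This suggests a converse question. Suppose that a population has the Gaussian value of $\tau$ in every group of every quantile split. Must its copula be Gaussian? More generally, which copulas can be recovered from such data?

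Several related results are known. Conditional variances on all quantile intervals determine a univariate law up to a shift \cite{JP20}. The covariance form of the rule is used to test for Gaussian dependence \cite{WJJPW}, and for Gaussian vectors its ratio is the only possible one across broad classes of dispersion measures \cite{BJP}. Local and truncated versions of Kendall's $\tau$ identify a frailty copula among frailty copulas \cite{MO96,Oakes}. The closest result seems to be that of Jaworski, Jelito and Pitera \cite{JJP}: for continuous copula densities with full support, zero conditional correlation on all quantile \emph{rectangles} implies independence. That theorem uses a four-parameter family of sets and identifies one copula. The groups of the 20-60-20 rule are \emph{strips}, which form only a two-parameter family for each benchmark and cannot be shrunk to a point. We know of no earlier treatment of the question for strips.

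We show that the answer depends on the number of benchmarks. If both coordinates are used, a Gaussian copula with $r\ne0$ is determined among all copulas, with no assumption on the competitor. So are the positively dependent Clayton, Gumbel, Frank and Joe copulas, while the independence copula is not. If only the first coordinate is used, as in \cite{JP16}, no Gaussian copula with $|r|<1$ is determined, even among smooth densities. This contrasts with regression models with independent additive noise, where Cram\'er's decomposition theorem gives uniqueness.

Section~\ref{S:prelim} fixes the notation. In Section~\ref{S:profile} we define the rank profiles of a copula and express them through its Markov operator. The main results are Theorem~\ref{th:two} in Section~\ref{S:two}, on two benchmarks, and Theorem~\ref{th:one} in Section~\ref{S:one}, on one benchmark. Section~\ref{S:other} treats frailty copulas and typical copulas with a continuous positive density.

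\section{Preliminaries}\label{S:prelim}

Let $X=(X_1,X_2)$ have continuous margins and copula $C$, and let $(U,V)$ have distribution $C$; see \cite{Nelsen} for background. For $0\le p<q\le1$ we write $\tau^1_{[p,q]}$ and $\rho^1_{[p,q]}$ for Kendall's $\tau$ and Spearman's $\rho$ of the conditional law of $(U,V)$ given $U\in[p,q]$. The superscript $2$ refers to conditioning on $V\in[p,q]$. The Gaussian copula with correlation $r\in(-1,1)$ is denoted by $C^r$, and $\Phi$, $\phi$ are the standard normal distribution function and density.

We work in the complex space $L^2[0,1]$. The \emph{Markov operator} of $C$ (see \cite{ODN}) and its adjoint are
\[
Pg(u)=E[g(V)\mid U=u],\qquad P^*g(v)=E[g(U)\mid V=v].
\]
Both fix the constant function $1$ and are contractions of $L^2$ and of $L^\infty$. The operator $P$ determines $C$, and $C$ is exchangeable if and only if $P=P^*$. We also need the compact skew-adjoint operator
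\[
Jg(u)=\int_0^1\sgn(u-v)g(v)\,dv=2\int_0^u g-\int_0^1 g .
\]
For real functions $a,b$ we write $a\otimes b$ for the operator with kernel $a(u)b(v)$. A function $f\colon[0,1]\to\bC$ is called \emph{admissible} if it is Lipschitz, is not identically zero, and satisfies $f(0)=f(1)=0$. Thus $Ja$ is admissible whenever $a\ne0$ is bounded and has integral zero.

A matrix is \emph{totally nonnegative} if its minors of all orders are nonnegative. Products of such matrices are totally nonnegative. By a theorem of Gantmacher and Krein, all eigenvalues of a square totally nonnegative matrix lie in $[0,\infty)$; see \cite[Chapter 5]{Pinkus}. We call $C$ \emph{totally positive} if for every $N$ the matrix
\begin{equation}\label{eq:cells}
\Big(\bP\big[\tfrac{i-1}N<U\le\tfrac iN,\ \tfrac{j-1}N<V\le\tfrac jN\big]\Big)_{i,j=1}^N
\end{equation}
is totally nonnegative. This holds if $C$ has a density $c$ with $\det[c(u_i,v_j)]\ge0$ for all increasing tuples $(u_i)$, $(v_j)$ of equal length, because each minor of \eqref{eq:cells} is an integral of such determinants. The kernel $e^{xy}$ has this determinant property \cite{Karlin}.

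\section{The rank profiles}\label{S:profile}

Every interval $[p,q]$ is a group of some three-group split. The following definition therefore collects all the numbers that the rank version of the rule can compare.

\begin{definition}
For $i=1,2$, the \emph{$i$-th profile} of $C$ is the function $(p,q)\mapsto\tau^i_{[p,q]}$. We say that $C$ is \emph{determined by one benchmark} if no other copula has the same first profile. It is \emph{determined by two benchmarks} if no other copula has the same first and second profiles.
\end{definition}

The next lemma shows that using Spearman's $\rho$ would lead to the same notions. Let $(U',V')$ be an independent copy of $(U,V)$, and put
\[
k(u,u')=E[\sgn(V-V')\mid U=u,\ U'=u'].
\]

\begin{lemma}\label{lm:kernel}
Each of the following determines the others: the first profile, the function $(p,q)\mapsto\rho^1_{[p,q]}$, the function $k$ up to null sets, and the operator $PJP^*$. In the same way, the second profile is equivalent to $P^*JP$.
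\end{lemma}

\begin{proof}
For real $f,g$ we have
\[
\langle PJP^*g,f\rangle=\langle JP^*g,P^*f\rangle=E[f(U)g(U')\sgn(V-V')],
\]
so $k$ is the kernel of $PJP^*$. It is antisymmetric. With $T_{p,q}=\{(u,u'):p<u'<u<q\}$ we have
\[
\tau^1_{[p,q]}=\frac{2}{(q-p)^2}\iint_{T_{p,q}}k\,du\,du',\qquad
\rho^1_{[p,q]}=\frac{6}{(q-p)^3}\iint_{T_{p,q}}(u-u')\,k\,du\,du'.
\]
The first formula is the definition of $\tau$. For the second, condition on $U,U'\in[p,q]$. The ranks within the group are $\bar U=(U-p)/(q-p)$ and $\bar V$, where $2\bar V-1=E[\sgn(V-V')\mid V]$. Hence
\[
\rho^1_{[p,q]}=6E[\bar U(2\bar V-1)]=3E[(\bar U-\bar U')\sgn(V-V')].
\]
Finally, for $p_1<p_2<q_1<q_2$ the function
$\mathbf 1_{T_{p_1,q_2}}-\mathbf 1_{T_{p_2,q_2}}-\mathbf 1_{T_{p_1,q_1}}+\mathbf 1_{T_{p_2,q_1}}$
is almost everywhere the indicator of $[q_1,q_2]\times[p_1,p_2]$. So the integrals over the triangles determine the integrand on $\{u'<u\}$. Exchanging $U$ and $V$ gives the last statement.
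\end{proof}

We record one consequence. Let $Q=P+\varepsilon\,a\otimes b$ with $\varepsilon,a,b$ real. Since $\langle Jb,b\rangle=0$,
\begin{equation}\label{eq:rankone}
QJQ^*-PJP^*=\varepsilon\big[(PJb)\otimes a-a\otimes(PJb)\big].
\end{equation}
Thus, if $Q$ is again the operator of a copula, the first profile is unchanged when $PJb$ is a multiple of $a$. The second is unchanged when $P^*Ja$ is a multiple of $b$.

\section{Two benchmarks}\label{S:two}

\begin{theorem}\label{th:two}
Let $C$ be an exchangeable, totally positive copula such that $Pf\ne0$ for every admissible $f$. Then $C$ is determined by two benchmarks. The Gaussian copula $C^r$, $r\in(-1,1)$, is determined by two benchmarks if and only if $r\ne0$.
\end{theorem}

Each profile is quadratic in the copula, but the two together impose linear conditions on it (Lemma~\ref{lm:chain}). For positive semidefinite $P$, these conditions can leave room for a second copula only if the boundary value problem
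\begin{equation}\label{eq:bvp}
Pf=i\lambda f',\qquad f\ \text{admissible},\quad\lambda\in\bR,
\end{equation}
has a solution (Lemma~\ref{lm:bvp}). This step is a version of the eigenvector test for controllability \cite{Hautus}. Total positivity then excludes $\lambda\neq0$ (Lemma~\ref{lm:tp}), and Lemma~\ref{lm:converse} gives a converse.

\begin{lemma}\label{lm:chain}
Let $C$ be any copula, and define
\[
g_0=h_0=1,\qquad g_{n+1}=JP^*h_n,\qquad h_{n+1}=JPg_n .
\]
If a copula with Markov operator $Q$ has the same two profiles as $C$, then $Qg_n=Pg_n$ and $Q^*h_n=P^*h_n$ for all $n\ge0$.
\end{lemma}

\begin{proof}
The case $n=0$ holds for all copulas. If the claim holds for $n$, then by Lemma~\ref{lm:kernel}
\[
Qg_{n+1}=QJQ^*h_n=PJP^*h_n=Pg_{n+1},\qquad
Q^*h_{n+1}=Q^*JQg_n=P^*JPg_n=P^*h_{n+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:bvp}
Suppose that $P$ is self-adjoint and positive semidefinite. If $C$ is not determined by two benchmarks, then \eqref{eq:bvp} has a solution.
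\end{lemma}

\begin{proof}
Let $Q\ne P$ belong to a copula with the same two profiles. Choose a bounded real $h$ such that $a:=(Q-P)h\neq0$, and note that $a$ is bounded. Here $g_n=h_n=(JP)^n1$, so Lemma~\ref{lm:chain} gives
\begin{equation}\label{eq:orth}
\langle a,g_n\rangle=\langle h,(Q^*-P)g_n\rangle=0,\qquad n\ge0 .
\end{equation}
In particular $\int a=0$, and $f_0:=Ja$ is admissible.

Let $S=P^{1/2}$ and $B=SJS$. Then $S1=1$, the operator $B$ is compact and skew-adjoint, and $B^n1=Sg_n$. The closed subspace
\[
M=\{B^n1:n\ge0\}^\perp
\]
is invariant under $B$. It contains $Sf_0$, because by \eqref{eq:orth}
\[
\langle Sf_0,Sg_n\rangle=\langle Ja,Pg_n\rangle=-\langle a,g_{n+1}\rangle=0 .
\]

Suppose first that $B$ vanishes on $M$. Then $PJPf_0=SBSf_0=0$. If $Pf_0=0$, then $f_0$ solves \eqref{eq:bvp} with $\lambda=0$. Otherwise $Pf_0$ is nonzero and bounded, with integral $\langle Sf_0,1\rangle=0$. In that case $JPf_0$ is admissible and solves \eqref{eq:bvp} with $\lambda=0$.

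Suppose now that $B$ does not vanish on $M$. By the spectral theorem there are $0\ne w\in M$ and a real $\lambda\ne0$ with $Bw=2i\lambda w$. Put $f=JSw$. Since $\int Sw=\langle w,1\rangle=0$, we have $f(0)=f(1)=0$. Moreover $f'=2Sw$, so
\[
Pf=SBw=2i\lambda Sw=i\lambda f'.
\]
The function $f$ is nonzero because $Sf=Bw\ne0$. It is bounded, hence so is $f'=Pf/(i\lambda)$. Thus $f$ is admissible.
\end{proof}

\begin{lemma}\label{lm:tp}
Let $C$ be exchangeable and totally positive. Then $P$ is positive semidefinite, and every solution of \eqref{eq:bvp} has $\lambda=0$.
\end{lemma}

\begin{proof}
Let $E_N$ be the orthogonal projection onto the functions that are constant on each interval $(\frac{i-1}N,\frac iN]$. Then $E_N$ tends strongly to the identity. In the basis of normalized indicators, the matrix of $E_NPE_N$ is $N$ times \eqref{eq:cells}. It is symmetric with nonnegative principal minors, hence positive semidefinite. Letting $N\to\infty$ proves the first claim.

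Let $Ag(u)=\int_0^ug$. Integrating \eqref{eq:bvp} gives $APf=i\lambda f$, so $i\lambda$ is an eigenvalue of the compact operator $AP$.

The matrix of $2N\,E_NAE_N$ has entries $1$ on the diagonal, $2$ below it and $0$ above it. It is the product of the lower triangular matrix of ones and the lower bidiagonal matrix of ones, both totally nonnegative. Therefore $T_N=E_NAE_NPE_N$ has a totally nonnegative matrix, and its spectrum lies in $[0,\infty)$.

Since $A$ and $AP$ are compact, $E_NAE_N\to A$ and $APE_N\to AP$ in norm. Hence $T_N\to AP$ in norm. A nonzero eigenvalue of a compact operator is an isolated point of its spectrum, and is therefore a limit of spectral points of any norm approximants \cite[Chapter IV, \S3]{Kato}. So $i\lambda\in[0,\infty)$, which means $\lambda=0$.
\end{proof}

\begin{lemma}\label{lm:converse}
Let $C$ be exchangeable with density $c$. Suppose that \eqref{eq:bvp} has a solution such that $c(u,v)\ge\varepsilon|f'(u)f'(v)|$ almost everywhere, for some $\varepsilon>0$. Then $C$ is not determined by two benchmarks.
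\end{lemma}

\begin{proof}
If $\lambda=0$, replace $f$ by its real or imaginary part, whichever is nonzero, and put $a=b=f'$. Then $PJa=PJb=2Pf=0$. If $\lambda\ne0$, put $a=\Re f'$ and $b=\Im f'$. From $PJf'=2Pf=2i\lambda f'$ we get
\[
PJa=-2\lambda b,\qquad PJb=2\lambda a,
\]
and in particular neither $a$ nor $b$ is zero. In both cases $\int a=\int b=0$, so $c(u,v)+\varepsilon a(u)b(v)$ is the density of a copula different from $C$. By \eqref{eq:rankone} it has the same two profiles.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
The first statement follows from Lemmas~\ref{lm:bvp} and~\ref{lm:tp}.

Let $0<r<1$. With $x=\Phi^{-1}(u)$ and $y=\Phi^{-1}(v)$, the density of $C^r$ has the form $\alpha(x)\alpha(y)e^{rxy/(1-r^2)}$ with $\alpha>0$. So $C^r$ is exchangeable and totally positive. The Hermite polynomials in $x$ form an orthogonal basis of eigenfunctions of $P$ with eigenvalues $r^n\ne0$. Thus $P$ is injective and the first statement applies.

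The reflection $V\mapsto1-V$ turns $C^r$ into $C^{-r}$, maps strips to strips, and changes the sign of every conditional $\tau$. This settles $r<0$. For $r=0$, apply Lemma~\ref{lm:converse} with $f(u)=\sin2\pi u$ and $\lambda=0$.
\end{proof}

\begin{remark}
The last step shows that the copula with density $1+\cos(2\pi u)\cos(2\pi v)$ has $\tau=\rho=0$ on every horizontal and every vertical strip. So strips, unlike the rectangles of \cite{JJP}, cannot certify independence, although they identify every other Gaussian copula.
\end{remark}

\begin{remark}
Lemmas~\ref{lm:bvp} and~\ref{lm:converse} give an exact criterion which does not involve total positivity. An exchangeable copula with a positive semidefinite operator and a density bounded away from zero is determined by two benchmarks if and only if \eqref{eq:bvp} has no solution.
\end{remark}

\begin{remark}
Finitely many groups suffice for any given accuracy. Let $C$ be determined by two benchmarks and let $\varepsilon>0$. Then there is $n$ with the following property: if both profiles of $\tilde C$ are within $1/n$ of those of $C$ whenever $p,q$ are multiples of $2^{-n}$, then $\sup|\tilde C-C|<\varepsilon$.

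Otherwise a sequence of counterexamples would have a uniform limit point different from $C$. The quantity $(q-p)^2\tau^i_{[p,q]}$ is the expectation of a bounded function of $(U,V,U',V')$ whose discontinuities form a null set for every copula. It is therefore continuous in the copula, and it is also continuous in $(p,q)$. So the limit point would have the same profiles as $C$.
\end{remark}

\section{One benchmark}\label{S:one}

The two profiles of an exchangeable copula coincide. By Theorem~\ref{th:two}, one benchmark therefore identifies $C^r$, $r\ne0$, among exchangeable copulas. Without this restriction it does not, even if we add the conditional covariance matrices of \cite{JP16}.

\begin{theorem}\label{th:one}
Let $X$ be a bivariate normal vector with density $f_X$, and let $\varepsilon\in(0,1)$. There is a random vector $\tilde X$ with a non-Gaussian copula and a $C^\infty$ density $f_{\tilde X}$ such that $|f_{\tilde X}-f_X|\le\varepsilon f_X$ everywhere, and:
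\begin{enumerate}
\item $\tilde X$ and $X$ have the same margins;
\item on every quantile group of the first coordinate, $\tilde X$ and $X$ have the same conditional mean vector, covariance matrix, Kendall's $\tau$ and Spearman's $\rho$.
\end{enumerate}
\end{theorem}

In particular $\tilde X$ obeys the 20-60-20 rule, and its Kendall and Spearman equilibria are the Gaussian ones.

The difficulty is that a perturbation must stay below the normal density in the far tails. We start with a local perturbation and cancel the error it causes in $k$ by the quadratic effect of rapidly oscillating corrections. These cause much smaller errors, which are cancelled in turn. The use of oscillation in this way goes back to Nash \cite{Nash}. To keep the density positive, each error is split in two, and each half is corrected on the side where there is enough mass.

We work in a setting which will also cover frailty copulas. Let $X_1$ have a density on an open interval $\cX$. Let $\gamma(x,\cdot)$ be the conditional density of $X_2$ given $X_1=x$, and let $\Gamma(x,\cdot)$ be its distribution function. Assume that on $\cX\times[0,1]$ we have $0<\gamma=\gamma^++\gamma^-$, where $\gamma^\pm\ge0$ are smooth. Assume also that for every $j\ge0$ there is a constant $K_j$ such that
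\begin{equation}\label{eq:H}
|\partial_t^j\gamma^\pm(x,t)|\le K_j\,|t'-t|^{-j}\,\gamma(x,t')
\quad\text{for }x\in\cX\text{ and }t,t'\in[0,1]\text{ with }\pm(t'-t)>0 .
\end{equation}

\begin{lemma}\label{lm:twist}
Under these assumptions, for every $\varepsilon\in(0,1)$ there is a smooth function $G\not\equiv0$ on $\cX\times\bR$, vanishing for $t\notin[0,1]$, such that $|\partial_tG|\le\varepsilon\gamma$,
\begin{equation}\label{eq:linear}
E[G(X_1,t)]=0,\qquad\int G(x,t)\,dt=\int t\,G(x,t)\,dt=0,
\end{equation}
and for all $x,y\in\cX$
\begin{equation}\label{eq:same}
\int(\Gamma+G)(y,t)\,(\gamma+\partial_tG)(x,t)\,dt=\int\Gamma(y,t)\,\gamma(x,t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Call a sequence \emph{rapid} if it is $O(7^{-jn})$ as $n\to\infty$ for every $j$. An interval of \emph{level} $n$ is one of the $7^n$ closed intervals obtained by cutting $[0,1]$ into equal parts. Cut such an interval $I$ into seven intervals of level $n+1$. Let $I^-$ be the union of the first two, $I^0$ the fourth, and $I^+$ the union of the last two. The four intervals that make up $I^-$ and $I^+$ are the \emph{children} of $I$.

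\medskip\noindent\emph{Step 1: oscillating blocks.}
Fix real smooth functions $\chi_1,\dots,\chi_5$ with disjoint supports in $(\frac37,\frac47)$ and $\int\chi_l^2=2$. For an interval $I$ of level $n$ with left endpoint $t_I$, put $N=7^n$ and
\[
z_I(t)=N^{-1/2}e^{iNs}\sum_{l=1}^5c_l\chi_l(s),\qquad s=N(t-t_I).
\]
We choose the unit vector $(c_l)\in\bC^5$ so that $z_I$ integrates to zero against the four functions $1$, $t$, $E[\gamma^+(X_1,t)]$ and $E[\gamma^-(X_1,t)]$. The last two are integrable on $[0,1]$, since $0\le\gamma^\pm\le\gamma$.

The function $z_I$ is supported in the interior of $I^0$, and $\int\Im(\bar z_Iz_I')\,dt=\sum|c_l|^2\int\chi_l^2=2$. Hence, with constants $A_j$ independent of $I$,
\begin{equation}\label{eq:block}
\int\Re z_I\,(\Im z_I)'\,dt=1,\qquad\|z_I^{(j)}\|_\infty\le A_j\,7^{2jn}.
\end{equation}

Define
\[
\ell_I^\pm(x)=\int z_I(t)\gamma^\pm(x,t)\,dt .
\]
By the choice of $(c_l)$ we have $E[\ell_I^\pm(X_1)]=0$. The distance between $I^0$ and $I^\pm$ is $1/(7N)$. So by \eqref{eq:H}, on $I^0$ the $j$-th derivative of $\gamma^\pm$ with respect to $s$ is at most $7^jK_j\min_{I^\pm}\gamma(x,\cdot)$ in absolute value. Integrating by parts $j$ times against $e^{iNs}$ gives, for every $j$,
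\[
|\ell_I^\pm(x)|\le B_j\,7^{-jn}\min_{I^\pm}\gamma(x,\cdot),
\]
with $B_j$ independent of $x$ and $I$.

Let $\|\cdot\|_m$, $m\ge1$, be the $C^m$ norm on the $m$-th member of an increasing sequence of compact intervals exhausting $\cX$. Let $\kappa^{(m)}_n$ be the largest value of $\|\ell^\pm_I\|_m$ at level $n$. Since $\gamma^\pm$ are smooth, the same integration by parts shows that each sequence $\kappa^{(m)}$ is rapid. Choose $M_m>0$ with $\kappa_n^{(m)}\le M_m2^{-m}7^{-mn}$ for all $n$, and put
\[
\eta_n=7^{-n^2}+\inf_jB_j7^{-jn}+\sum_{m\ge1}\kappa^{(m)}_n/M_m .
\]
This sequence is positive and rapid, and for all $I$ of level $n$
\begin{equation}\label{eq:ell}
|\ell_I^\pm(x)|\le\eta_n\min_{I^\pm}\gamma(x,\cdot),\qquad\|\ell_I^\pm\|_m\le M_m\eta_n .
\end{equation}
Finally let $\delta_0=1$ and $\delta_{n+1}=\sqrt{\delta_n\eta_n}$. This sequence is rapid too. Indeed, if $\eta_n\le L7^{-jn}$ for all $n$, with $L\ge1$, then $\delta_n\le49^jL7^{-jn}$ by induction.

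\medskip\noindent\emph{Step 2: the perturbation.}
Choose $n_0$ such that $2A_149^n\delta_n\le\varepsilon$ for $n\ge n_0$. Fix an interval of level $n_0$, the root, and let $\mathcal T$ consist of the root and all its descendants. To each $I\in\mathcal T$, of level $n$ say, we attach a pair $(a_I,b_I)$ of real smooth functions on $\cX$. Both members $g$ of the pair will satisfy
\begin{equation}\label{eq:pair}
E[g(X_1)]=0,\qquad|g(x)|\le\delta_n\min_I\gamma(x,\cdot),\qquad\|g\|_m\le M_m\delta_n .
\end{equation}

At the root take $b_I=0$, and let $a_I\not\equiv0$ be compactly supported and satisfy the first two conditions. Enlarge the constants $M_m$ so that the third holds as well. Given $(a_I,b_I)$ at level $n$, put $\theta=\sqrt{\delta_n/\eta_n}$ and attach to the two children in $I^\pm$ the pairs
\begin{equation}\label{eq:children}
\big(\theta\Re\ell_I^\pm,\ a_I/\theta\big)\qquad\text{and}\qquad\big(\theta\Im\ell_I^\pm,\ b_I/\theta\big).
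\end{equation}
Since $\theta\eta_n=\delta_n/\theta=\delta_{n+1}$, the bounds \eqref{eq:ell} show that \eqref{eq:pair} passes to the children. Now set
\[
G(x,t)=\sum_{I\in\mathcal T}\big(a_I(x)\Re z_I(t)+b_I(x)\Im z_I(t)\big).
\]

There are at most $4^n$ terms of level $n$. By \eqref{eq:block} and \eqref{eq:pair}, the series converges locally uniformly with all derivatives. The intervals $I^0$, $I\in\mathcal T$, are pairwise disjoint, so at each $t$ at most one term or its derivative is nonzero. It follows that $G\not\equiv0$ and, by the choice of $n_0$, that $|\partial_tG|\le\varepsilon\gamma$. The identities \eqref{eq:linear} hold term by term.

\medskip\noindent\emph{Step 3: cancellation.}
Fix $x,y\in\cX$ and write $a\wedge b=a(x)b(y)-a(y)b(x)$. After an integration by parts, the left side of \eqref{eq:same} minus the right side equals
\[
\int G(y,t)\gamma(x,t)\,dt-\int G(x,t)\gamma(y,t)\,dt+\int G(y,t)\,\partial_tG(x,t)\,dt .
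\]
Put $\ell_I=\ell_I^++\ell_I^-$. By disjointness of the supports and \eqref{eq:block}, this is
\begin{equation}\label{eq:sum}
\sum_{I\in\mathcal T}\big(\Re\ell_I\wedge a_I+\Im\ell_I\wedge b_I-a_I\wedge b_I\big).
\end{equation}
By \eqref{eq:children}, the first two terms in the bracket add up to the sum of $a_{I'}\wedge b_{I'}$ over the four children $I'$ of $I$. Let $\sigma_n$ be the sum of $a_I\wedge b_I$ over the intervals of level $n$ in $\mathcal T$. Then \eqref{eq:sum} equals $\sum_{n\ge n_0}(\sigma_{n+1}-\sigma_n)$. We have $\sigma_{n_0}=0$, and $\sigma_n=O(4^n\delta_n^2)\to0$ by \eqref{eq:pair}. So \eqref{eq:sum} vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
After increasing affine changes of the coordinates, we may assume that $X_1$ is standard normal and $\gamma(x,t)=\phi(t-w)$, where $w=\beta x$ for some $\beta\in\bR$. Take a smooth $\vartheta\colon\bR\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put $\gamma^+=\vartheta(w)\gamma$ and $\gamma^-=\gamma-\gamma^+$. For $t,t'\in[0,1]$ we have, with constants $L_j$,
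\[
|\partial_t^j\gamma(x,t)|\le L_j(1+|w|)^j\gamma(x,t)\le L_j\,e^{1/2}(1+|w|)^je^{-w(t'-t)}\gamma(x,t').
\]
The function $d^j(1+|w|)^je^{-wd}$ is bounded for $w\ge-1$ and $0<d\le1$. This gives \eqref{eq:H} for $\gamma^+$. Replacing $w$ by $-w$ gives it for $\gamma^-$.

Take $G$ from Lemma~\ref{lm:twist}. Let $\tilde X_1$ be standard normal, and let $\tilde X_2$ have conditional density $\gamma+\partial_tG$. The joint density is smooth, differs from $f_X$, and satisfies the stated bound.

By \eqref{eq:linear}, the second margin is unchanged. So are the first two conditional moments of the second coordinate given the first, and hence all mean vectors and covariance matrices of the groups. The right side of \eqref{eq:same} equals $\frac12\big(1+k(\Phi(x),\Phi(y))\big)$, and the left side is the same expression for $\tilde X$. By Lemma~\ref{lm:kernel}, all values $\tau^1_{[p,q]}$ and $\rho^1_{[p,q]}$ agree.

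If the copula of $\tilde X$ were Gaussian, then $\tilde X$ would be normal with the mean and covariance of $X$. This contradicts $f_{\tilde X}\ne f_X$.
\end{proof}

\begin{remark}
In Thurstone's model of paired comparisons \cite{Thurstone}, independent scores $Y_x\sim\mathcal N(x,1)$ satisfy
\[
\bP[Y_x>Y_y]=\Phi\big((x-y)/\sqrt2\big),\qquad x\neq y .
\]
In a location family these probabilities force normality. They say that the difference of two independent noise terms is normal, and by Cram\'er's theorem so is each term; compare Yellott \cite{Yellott}. The proof above, with $\beta=1$, gives scores with smooth positive densities and exactly the same probabilities for all real $x\ne y$, which no common increasing transformation turns into $\mathcal N(x,1)$.
\end{remark}

\section{Beyond the Gaussian copula}\label{S:other}

Let $W>0$ be a random variable, the \emph{frailty}, and let $\psi(s)=E[e^{-sW}]$. Let $Z_1,Z_2$ be standard exponential variables, independent of each other and of $W$. The vector
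\[
(U,V)=\big(\psi(Z_1/W),\ \psi(Z_2/W)\big)
\]
has as its distribution the Archimedean copula $C_\psi(u,v)=\psi(\psi^{-1}(u)+\psi^{-1}(v))$; see \cite{MarOlk,Oakes}. Its density is given by
\begin{equation}\label{eq:frailty}
c(\psi(s),\psi(t))=\frac{\psi''(s+t)}{\psi'(s)\psi'(t)} .
\end{equation}
Let $\Lambda$ be the set of positive points in the support of $W$. A sum of uncountably many positive terms is understood to be infinite.

\begin{theorem}\label{th:frailty}
The following hold for the copula $C_\psi$.
\begin{enumerate}
\item If $\sum_{w\in\Lambda}w/(1+w^2)=\infty$, it is determined by two benchmarks.
\item If $\inf\Lambda>0$, it is determined by two benchmarks if and only if $\sum_{w\in\Lambda}1/w=\infty$.
\item It is never determined by one benchmark.
\end{enumerate}
\end{theorem}

\begin{proof}
1. For independent copies $W_1,\dots,W_n$ of $W$, the integral form of the Cauchy--Binet formula gives
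\[
\det[\psi''(s_i+t_j)]=\frac1{n!}\,E\Big[\det\big[W_le^{-W_ls_i}\big]\det\big[W_le^{-W_lt_j}\big]\Big].
\]
When $(s_i)$ and $(t_j)$ are both decreasing, the product on the right is nonnegative, by the determinant property of $e^{xy}$. So $C_\psi$ is totally positive, and it is clearly exchangeable.

For admissible $f$, the function $f\circ\psi$ vanishes at $0$ and has an integrable derivative. Hence
\[
R(w):=E[f(U)\mid W=w]=\int_0^\infty f(\psi(s))\,we^{-ws}\,ds=\int_0^\infty(f\circ\psi)'(s)\,e^{-ws}\,ds .
\]
The last integral is bounded and holomorphic for $\Re w>0$. Given $W$, the variables $U$ and $V$ are independent with the same law. Therefore
\[
Pf(U)=E[R(W)\mid U],\qquad\langle Pf,f\rangle=E|R(W)|^2 .
\]
Thus $Pf=0$ if and only if $R$ vanishes on $\Lambda$. By uniqueness of the Laplace transform $R\not\equiv0$, so its zeros satisfy the Blaschke condition $\sum\Re w/(1+|w|^2)<\infty$; this is \cite[Theorem 15.23]{Rudin}, transferred to the half-plane. Under our assumption it follows that $Pf\ne0$, and Theorem~\ref{th:two} applies.

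2. When $\inf\Lambda>0$ the two sums converge or diverge together, so it remains to treat the case $\sum1/w<\infty$. Then $\Lambda$ is discrete. Rescaling $W$ does not change $C_\psi$, so we may assume that $\min\Lambda=1$. Then $\pi_1:=\bP[W=1]>0$.

By M\"untz's theorem \cite[Theorem 15.26]{Rudin}, the span of $1$, $x$ and $x^{w+1}$, $w\in\Lambda$, is not dense in $C[0,1]$. Hence the span of $1$ and $x^w$, $w\in\Lambda$, is not dense in $L^1[0,1]$, as one sees by integrating. So there is a real function $\zeta\neq0$ with $|\zeta|\le1$ and
\[
\int_0^1\zeta(x)x^w\,dx=0,\qquad w\in\Lambda\cup\{0\}.
\]
Define $f$ by $f(\psi(s))=\int_0^se^{-t}\zeta(e^{-t})\,dt$. Then $f(0)=f(1)=0$ and
\[
|f'(\psi(s))|\le e^{-s}/|\psi'(s)|\le1/\pi_1,
\]
so $f$ is admissible. Its transform $R(w)=\int_0^1\zeta(x)x^w\,dx$ vanishes on $\Lambda$, so $Pf=0$. Since $\psi''(s+t)\ge\pi_1e^{-s-t}$, formula \eqref{eq:frailty} gives $c(u,v)\ge\pi_1|f'(u)f'(v)|$. Now apply Lemma~\ref{lm:converse}.

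3. For $X=(Z_1/W,Z_2/W)$ we have $\cX=(0,\infty)$ and $\gamma(x,t)=\psi''(x+t)/|\psi'(x)|$ for $t\ge0$. For $t'<t$ and $w>0$,
\[
w^je^{-wt}\le j!\,(t-t')^{-j}e^{-wt'} .
\]
So \eqref{eq:H} holds with $\gamma^-=\gamma$ and $\gamma^+=0$. As in the proof of Theorem~\ref{th:one}, Lemma~\ref{lm:twist} gives a different law with the same margins and the same first profile. Applying $\psi$ to both coordinates gives a copula different from $C_\psi$ with the first profile of $C_\psi$.
\end{proof}

For parameters that give positive dependence, $\Lambda=(0,\infty)$ in the Clayton and Gumbel families, and $\Lambda=\{1,2,\dots\}$ in the Frank, Joe and Ali--Mikhail--Haq families. All these copulas are determined by two benchmarks. For an integer-valued frailty only the support matters: the copula is determined if $\Lambda$ is the set of primes, and is not if $\Lambda$ is the set of squares.

The contrast between one and two benchmarks does not depend on symmetry. Let $\cD$ be the set of copula densities that are continuous and strictly positive on $[0,1]^2$, with the uniform norm. It is an open subset of a closed affine subspace of $C([0,1]^2)$, and hence a Baire space.

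\begin{proposition}
No copula with a density in $\cD$ is determined by one benchmark. The densities of those determined by two benchmarks contain a dense $G_\delta$ subset of $\cD$.
\end{proposition}

\begin{proof}
Let $f(v)=\sin2\pi v$ and $b=f'$. Put $a=Pf$ if $Pf\ne0$, and $a=f$ otherwise. For small $\varepsilon>0$ the function $c(u,v)+\varepsilon a(u)b(v)$ is a copula density. Since $PJb=2Pf$ is a multiple of $a$, it has the same first profile by \eqref{eq:rankone}.

For $m\ge1$, let $O_m$ be the set of $c\in\cD$ such that each of $1,u,\dots,u^m$ is at $L^2$ distance less than $1/m$ from the span of the functions $g_n$ of Lemma~\ref{lm:chain}. Each $g_n$ depends continuously on $c$, so $O_m$ is open. On $\bigcap_mO_m$ the span is dense, and Lemma~\ref{lm:chain} gives $Q=P$. It remains to show that $O_m$ is dense.

Let $e_0=1,e_1,e_2,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Approximate $c\in\cD$ uniformly by a polynomial and correct the margins additively. This shows that the densities of the form
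\[
1+\sum_{i,j=1}^N\mu_{ij}e_i(u)e_j(v),\qquad N\ge m,
\]
are dense in $\cD$. For any kernel of this form, $g_0,\dots,g_{N+1}$ are polynomials of degree at most $N+1$. The determinant of their coefficients is a polynomial in $(\mu_{ij})$. It is nonzero at the identity matrix, since then $P$ is the projection onto polynomials of degree at most $N$, and $\deg g_n=n$ for $n\le N+1$. So it is nonzero for a dense set of matrices, and the corresponding densities in $\cD$ lie in $O_m$.
\end{proof}

We do not know whether exchangeability can be dropped from Theorem~\ref{th:two}, or whether two benchmarks determine the Student copulas with nonzero correlation.

\end{document}
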